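# Estimating the Free Energy of Markov Random Fields with Arbitrary State Spaces from Sampled Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

The *free energy* of a *Markov random field* (MRF) governs likelihood evaluation and variational inference, but it is intractable for large models. For dense models, one can instead compute it on a random set of vertices. The known guarantees for this estimate require a finite state space and degrade with its size. We show that this dependence can be removed, and we determine what replaces it. For bounded interactions of order $r$ on any state space, at temperature $T\le1$, the error with $k$ vertices is $\mathcal O(r^{3/2}T^{-1}k^{-1/2})$, and no estimator has a better worst-case rate. The vertex sample complexity at accuracy $\varepsilon$ is therefore $\Theta(r^3T^{-2}\varepsilon^{-2})$, with universal constants and no logarithmic factors.

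## 1 Introduction

*Markov random fields* describe many dependent variables through local interactions. Their variables may be spins, but they may also be rotations, embeddings or functions. The logarithm of the normalizing constant, the *free energy*, is needed to compare such models, and it is the target of *mean-field* variational inference.

*Vertex sampling* replaces a dense model by its restriction to a few random vertices. At zero temperature the free energy is the optimum of a constraint satisfaction problem. There, sampling was studied by Goldreich et al. (1998), Alon et al. (2003) and Barak et al. (2011), and for growing order by Bernasconi et al. (2026). The optimal sample size $\Theta(\varepsilon^{-2})$ was found recently, for Max-Cut (Bender & Krauthgamer, 2026) and for fixed order and fixed state space (Bei & Wu, 2026).

At positive temperature, graph limit theory gives a sample size $2^{\mathcal O(\varepsilon^{-2})}$ (Borgs et al., 2012). For binary variables, Jain et al. (2018) reduced this to $\mathrm{poly}(r)\,\varepsilon^{-8}\log(1/\varepsilon)$ and proved a lower bound of order $\varepsilon^{-1/2}$, leaving the true complexity open. Their proof passes through the mean-field approximation. On $n$ vertices, its error per vertex is $\mathcal O(n^{-1/3})$ for a fixed finite state space (Jain et al., 2019) and $\mathcal O(n^{-1/2})$ for Ising models (Augeri, 2021).

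None of these guarantees is uniform in the state space. We ask how many vertices determine the free energy when nothing is assumed about the states, and only boundedness is assumed of the interactions. Our results are the following.

- With $k$ vertices, the error is $\mathcal O\big(r\sqrt{(1+1/T)(1+r/T)/k}\big)$ on every state space, in expectation and with high probability. With $k=n$, the same quantity bounds the mean-field error.
- Every estimator has worst-case error $\Omega\big(\min\{1,(1+r/T)\sqrt{r/k}\}\big)$. This matches the upper bound in $k$, $T$ and $r$ simultaneously when $T\le1$, and at all temperatures when $r$ is fixed.
- For Ising models in the Frobenius normalization of Jain et al. (2018), the exponent $8$ can be replaced by the optimal exponent $2$, with no bound on individual interactions.

## 2 Background

Throughout, $C$ and $c$ are positive universal constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

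### 2.1 Relative Entropy

We write $D(p\|\rho)$ for the Kullback–Leibler divergence and $\langle p,h\rangle$ for the mean of $h$ under $p$. We use Pinsker's inequality, $\|p-p'\|_1^2\le2D(p\|p')$.

**Soft maxima.** For $\tau>0$, let $\varphi=\tau\log\langle\rho,e^{h/\tau}\rangle$, and let $p\propto\rho e^{h/\tau}$ be the *Gibbs distribution*. Every distribution $p'\ll\rho$ satisfies

$$\langle p',h\rangle-\tau D(p'\|\rho)=\varphi-\tau D(p'\|p).\tag{1}$$

In particular, the left side is at most $\varphi$, with equality only for $p'=p$.

### 2.2 Markov Random Fields

**Free energy.** Let $V=\{1,\dots,n\}$, $r\ge2$ and $T>0$, and let $(\Omega,\rho)$ be any probability space. Each $r$-subset $e\subseteq V$ carries a measurable *interaction* $W_e:\Omega^e\to[-1,1]$. For $S\subseteq V$ of size $k\ge r$, set

$$H_S(\sigma)=\binom kr^{-1}\sum_{e\subseteq S}W_e(\sigma_e),\qquad F(S)=\frac Tk\log\int e^{kH_S/T}\,d\rho^{\otimes S}.$$

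The target is $F(V)$. The estimate is $F(S)$, for a uniformly random $k$-subset $S$. Vertex-dependent priors are covered by taking $\Omega$ to be a product space.

**Mean-field free energy.** Restricting the variational formula (1) for $F(S)$ to product measures gives

$$F^*(S)=\sup_{(f_v)}\Big\{\big\langle\textstyle\bigotimes_{v\in S}f_v,H_S\big\rangle-\dfrac Tk\displaystyle\sum_{v\in S}D(f_v\|\rho)\Big\}.$$

Thus $-1\le F^*(S)\le F(S)\le1$.

**Finite state spaces.** It suffices to prove the upper bounds for finite $\Omega$, with constants independent of $|\Omega|$. To see this, approximate each $W_e$ in $L^1$ by functions bounded by one that depend only on the cells of a finite partition of $\Omega$. Then $F(S)$ converges. So does $F^*(S)$, because its supremum can be restricted to products with relative entropy at most $2k/T$, whose densities are uniformly integrable. From now on, $\Omega$ is finite and $\rho>0$.

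## 3 Vertex Sample Complexity of Free Energy

The sampling error is controlled by a Rademacher average of soft maxima. Sec. 3.1 approximates one soft maximum from samples, and Sec. 3.2 chains these approximations to bound the average. Sec. 3.3 transfers the bound to free energies. Sec. 3.4 gives the resulting rates and the lower bound.

### 3.1 Approximation Results

Let $\mathcal Z$ be a finite set, $w:\Omega\times\mathcal Z\to[-1,1]$ and $\tau>0$. For a distribution $\nu$ on $\mathcal Z$, put $h(a)=\mathbb E_{Z\sim\nu}w(a,Z)$. Let $\varphi=\varphi(\nu)$ and $p$ be as in (1), and define

$$\vartheta=\vartheta(\nu)=\mathbb E_{a\sim p,\,Z\sim\nu}\,w(a,Z)^2+\tau D(p\|\rho).$$

Since $\varphi=\langle p,h\rangle-\tau D(p\|\rho)$ and $\tau D(p\|\rho)\le2$, we have

$$\varphi^2\le4\vartheta.\tag{2}$$

Let $Z_1,\dots,Z_M$ be independent draws from $\nu$. We need mean squared errors proportional to $\vartheta$, which gives little weight to states that are unlikely under $p$. For small $M$, we obtain this from the product weights of Cesa-Bianchi et al. (2007).

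**Lemma 1.** *Let $M\ge2/\tau$, $\eta=1/(M\tau)$ and*

$$\hat\varphi=\tau\log\sum_a\rho(a)\prod_{t=1}^M\big(1+\eta w(a,Z_t)\big).$$

*Then $\mathbb E(\hat\varphi-\varphi)^2\le4\vartheta\,(M^{-1}+\eta^2)$.*

*Proof.* Write

$$X=\frac{\hat\varphi-\varphi}\tau=\log\sum_ap(a)e^{-h(a)/\tau}\prod_t\big(1+\eta w(a,Z_t)\big).$$

As $(1+\eta h)^M\le e^{h/\tau}$, we have $\mathbb Ee^X\le1$. Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ give $\tau X\ge Y-Q$, where

$$Y=\frac1M\sum_t\langle p,w(\cdot,Z_t)-h\rangle,\qquad Q=\frac\eta M\sum_t\langle p,w(\cdot,Z_t)^2\rangle.$$

Here $\mathbb EY=0$, $\mathbb EY^2\le\vartheta/M$, $0\le Q\le\eta$ and $\mathbb EQ\le\eta\vartheta$. Hence the negative part satisfies $\tau^2\mathbb EX_-^2\le2\vartheta/M+2\eta^2\vartheta$. For the positive part, $X_+^2\le2(e^X-1-X)$ gives

$$\tau^2\,\mathbb EX_+^2\le-2\tau^2\,\mathbb EX\le2\tau\eta\vartheta=2\vartheta/M.\qquad\square$$

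For large $M$, the Gibbs distribution itself can be estimated.

**Lemma 2.** *Let $M\ge64/\tau^2$ and $\delta=1/(\tau\sqrt M)$. Let $\hat h(a)=M^{-1}\sum_tw(a,Z_t)$ and $\hat p\propto\rho e^{\hat h/\tau}$. Then*

$$\mathbb E\,D(\hat p\|p)\le C\delta^2\vartheta,\qquad\mathbb E\big[D(\hat p\|p)^2\big]\le C\delta^4\vartheta.$$

*Proof.* Put $\xi=(\hat h-h)/\tau$, $v_a=\mathbb Ew(a,Z)^2$ and $\Gamma(x)=\cosh x-1$. The variable $\xi(a)/(2\delta)$ is a sum of $M$ independent centered terms, each bounded by one and with variance at most $v_a/(4M)$. From $e^x\le1+x+x^2$ on $[-1,1]$, we get

$$\mathbb E\,\Gamma\big(\xi(a)/(2\delta)\big)\le e^{v_a/4}-1\le v_a.$$

Next, $\hat p\propto pe^\xi$, so Jensen's inequality gives

$$D(\hat p\|p)\le\log\langle p,e^{2\xi}\rangle-2\log\langle p,e^\xi\rangle\le\langle p,e^{2\xi}-1-2\xi\rangle\le2\langle p,\Gamma(2\xi)\rangle.$$

We have $\Gamma(\lambda x)\le\lambda^2\Gamma(x)$ for $0\le\lambda\le1$, and $8\delta\le1$. Therefore

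$$D(\hat p\|p)\le128\,\delta^2\big\langle p,\Gamma\big(\xi/(4\delta)\big)\big\rangle.$$

Both $\Gamma(x)$ and $\Gamma(x)^2$ are at most $\Gamma(2x)=2\Gamma(x)^2+4\Gamma(x)$. The two claims follow from Jensen's inequality and $\sum_ap(a)v_a\le\vartheta$. $\square$

### 3.2 Rademacher Averages of Soft Maxima

We combine Maurey's sampling method (Pisier, 1981) with chaining of mutual information (Asadi et al., 2018). To avoid a logarithmic loss, we allow each link of the chain to depend affinely on $\nu$. The affine part is separated off by a transport inequality.

**Theorem 1** (Talagrand, 1996). *Any distribution $P$ on $\mathbb R^k$ admits a coupling of $g\sim P$ with $g'\sim\mathcal N(0,I)$ such that $\mathbb E\|g-g'\|^2\le2D(P\|\mathcal N(0,I))$.*

**Lemma 3.** *Let $g\sim\mathcal N(0,I_k)$. Let $\nu$ be a random distribution on $\mathcal Z$, possibly depending on $g$, with $D(\nu\|\pi)\le\beta$ for a fixed $\pi$. Given $(g,\nu)$, let $Z_0,Z_1,\dots$ be independent with law $\nu$, and write $\mathbf Z=(Z_1,\dots,Z_M)$. Suppose that*

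$$U=b(\mathbf Z)+\sum_z\nu(z)\,\ell(\mathbf Z,z)$$

*for deterministic $\mathbb R^k$-valued functions $b$ and $\ell$. Then*

$$\mathbb E\langle g,U\rangle\le\sqrt{2M\beta\,\mathbb E\|U\|^2}+\sqrt{2\beta\,\mathbb E\|\ell(\mathbf Z,Z_0)\|^2}.$$

*Proof.* The mutual information satisfies $I(g;\mathbf Z)\le\mathbb ED(\nu^{\otimes M}\|\pi^{\otimes M})\le M\beta$. Apply Theorem 1 to the law of $g$ given each value of $\mathbf Z$. This yields a standard Gaussian $g'$, independent of $\mathbf Z$, with $\mathbb E\|g-g'\|^2\le2M\beta$. By Cauchy–Schwarz, $\mathbb E\langle g-g',U\rangle$ is at most the first term.

By independence, $\mathbb E\langle g',b(\mathbf Z)\rangle=0$. For $\lambda>0$, put

$$\Lambda(z)=\lambda\langle g',\ell(\mathbf Z,z)\rangle-\tfrac12\lambda^2\|\ell(\mathbf Z,z)\|^2,$$

so that $\mathbb Ee^{\Lambda(z)}=1$ for every $z$. By (1), $\langle\nu,\Lambda\rangle\le\beta+\log\langle\pi,e^\Lambda\rangle$. Jensen's inequality then gives $\mathbb E\langle\nu,\Lambda\rangle\le\beta$, that is,

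$$\mathbb E\langle g',U\rangle\le\frac\beta\lambda+\frac\lambda2\,\mathbb E\|\ell(\mathbf Z,Z_0)\|^2.$$

Optimizing $\lambda$ gives the second term. $\square$

Now take $k$ functions $w_1,\dots,w_k$ as in Sec. 3.1, and index the associated quantities by $i$.

**Proposition 1.** *Let $\zeta$ be uniform on $\{\pm1\}^k$. Let $\nu$ be random, possibly depending on $\zeta$, with $D(\nu\|\pi)\le\beta$ for a fixed $\pi$. With $\Sigma=\mathbb E\sum_i\vartheta_i(\nu)$,*

$$\mathbb E\sum_{i=1}^k\zeta_i\varphi_i(\nu)\le C\sqrt{\beta\,(1+1/\tau)\,\Sigma}.$$

*Proof.* Multiply the signs by independent half-normal variables to obtain a standard Gaussian $g$. This multiplies the left side by $\sqrt{2/\pi}$, so it suffices to bound $\mathbb E\langle g,\varphi\rangle$, where $\varphi=(\varphi_i(\nu))_i$.

Draw $Z_0,Z_1,\dots$ as in Lemma 3, and let $M_j=2^j\lceil2/\tau\rceil$ for $j\ge0$. Call $j$ *coarse* if $M_j<64/\tau^2$, and *fine* otherwise. Using $Z_1,\dots,Z_{M_j}$, define

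$$\psi_i^j=\begin{cases}\hat\varphi_i,&j\text{ coarse},\\ \langle\hat p_i,h_i\rangle-\tau D(\hat p_i\|\rho),&j\text{ fine},\end{cases}\qquad\psi^{-1}=0.$$

Each $\psi^j$ has the form required by Lemma 3. Its slope is $\ell_i^j(z)=\langle\hat p_i,w_i(\cdot,z)\rangle$ for fine $j$, and zero otherwise.

Let $E_j^2=\mathbb E\|\psi^j-\varphi\|^2$. For fine $j$, identity (1) gives $\varphi_i-\psi_i^j=\tau D(\hat p_i\|p_i)$. Applying (2) and Lemmas 1 and 2 conditionally on $\nu$, we get

$$E_{-1}\le2\sqrt\Sigma,\qquad\sqrt{M_j}\,E_j\le C\sqrt\Sigma\,\Big(\mathbf 1_{\{j\text{ coarse}\}}+\frac1{\tau\sqrt{M_j}}\Big).$$

There are at most $C\log(2+1/\tau)$ coarse levels, so

$$\sum_{j\ge0}\sqrt{M_j}\,(E_j+E_{j-1})\le C\sqrt{(1+1/\tau)\,\Sigma}.\tag{3}$$

For the slopes, put $\ell_i^\infty(z)=\langle p_i,w_i(\cdot,z)\rangle$. Then $\mathbb E\|\ell^\infty(Z_0)\|^2\le\Sigma$. For fine $j$, Pinsker's inequality and Lemma 2 give

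$$\mathbb E\|\ell^j(Z_0)-\ell^\infty(Z_0)\|^2\le C\Sigma/(\tau^2M_j).$$

These bounds start below $C\Sigma$ and decay geometrically. Hence

$$\sum_{j\ge0}\big(\mathbb E\|\ell^j(Z_0)-\ell^{j-1}(Z_0)\|^2\big)^{1/2}\le C\sqrt\Sigma.\tag{4}$$

As $E_j\to0$, we have $\mathbb E\langle g,\varphi\rangle=\sum_{j\ge0}\mathbb E\langle g,\psi^j-\psi^{j-1}\rangle$. Apply Lemma 3 to each term, and sum using (3) and (4). $\square$

**Remark 1.** Lemma 1 alone would charge $\sqrt{\beta\Sigma}$ at every level, and the series would diverge. The fine approximations retain the true $h_i$, so their error is of second order and can be summed.

### 3.3 Convergence of the Sampled Free Energy

Write

$$R_k=r\sqrt{\frac{(1+1/T)(1+r/T)}k}.$$

**Weighted models.** Regard the interactions as one symmetric function $W$ of $r$ points $(v,a)\in V\times\Omega$, equal to zero when a vertex repeats. For a distribution $\mu$ on $V$ and marginals $f=(f_v)$, let $(\mu f)(v,a)=\mu(v)f_v(a)$. Define

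$$\mathcal F(\mu)=\max_f\Big\{\langle(\mu f)^{\otimes r},W\rangle-T\sum_v\mu(v)D(f_v\|\rho)\Big\}.\tag{5}$$

Let $\mu_S$ be uniform on $S$. Among $r$ draws from $\mu_S$, a vertex repeats with probability at most $r^2/(2k)$. Therefore

$$|\mathcal F(\mu_S)-F^*(S)|\le r^2/(2k).\tag{6}$$

**A kernel with small variance.** Let $\mathcal Z=(V\times\Omega)^{2r}$. For a block $Z\in\mathcal Z$, let $U(Z)$ be the average of $W$ over all choices of $r$ of its entries. For $z\in V\times\Omega$, let $U(z;Z)$ be the average of $W(z,\cdot)$ over all choices of $r-1$ entries. Put

$$w(z,Z)=\tfrac12\big(U(z;Z)-U(Z)\big)\in[-1,1].$$

**Lemma 4.** *If $z$ and the entries of $Z$ are independent and identically distributed, then $\mathbb Ew(z,Z)^2\le1/r$.*

*Proof.* Let $U_N$ be the U-statistic of $W$ on $N$ points, with $U_{2r}=U(Z)$ and with $z$ as point $2r+1$. Then $w=\frac{2r+1}{2r}(U_{2r+1}-U_{2r})$. The decomposition of Hoeffding (1948) provides numbers $s_j\ge0$, with $\sum_{j=1}^rs_j=\operatorname{Var}W\le1$, such that

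$$\operatorname{Var}U_N=\sum_{j=1}^rs_j\binom rj\Big/\binom Nj.$$

By symmetry, $\mathbb EU_{2r}U_{2r+1}=\mathbb EU_{2r+1}^2$. Hence

$$\mathbb E(U_{2r+1}-U_{2r})^2=\operatorname{Var}U_{2r}-\operatorname{Var}U_{2r+1}=\sum_js_j\frac{\binom rj}{\binom{2r}j}\cdot\frac j{2r+1}\le\frac1{2(2r+1)},$$

where we used $\binom rj/\binom{2r}j\le2^{-j}$. The claim follows. $\square$

**Proposition 2.** *For a uniform $k$-subset $S$, with $r\le k\le n$,*

$$F^*(V)\le\mathbb EF^*(S)\le F^*(V)+CR_k.$$

*Proof.* The first inequality follows by restricting an optimizer for $V$ to $S$. The second is trivial if $k<r^2$. Otherwise, by (6), it suffices to bound $\mathbb E\mathcal F(\mu_S)-\mathcal F(\mu_V)$.

*Interpolation.* Let $\mu_s=(1-s)\mu_V+s\mu_S$. The function $s\mapsto\mathcal F(\mu_s)$ is Lipschitz. Fix $s\in(0,1)$ at which it is differentiable for every $S$. For each $S$, choose a maximizer $f$ in (5), and put $m=\mu_sf$. The derivative equals that of the objective with $f$ held fixed:

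$$\frac d{ds}\mathcal F(\mu_s)=\sum_v(\mu_S-\mu_V)(v)\big[r\langle f_v,\bar h_v\rangle-TD(f_v\|\rho)\big],\tag{7}$$

where $\bar h_v(a)=\langle m^{\otimes(r-1)},W((v,a),\cdot)\rangle$.

Since $W$ vanishes on repeated vertices, $\bar h_v$ does not depend on $f_v$. As a function of $f_v$ alone, the objective is a constant plus $\mu_s(v)>0$ times the bracket in (7). By (1), $f_v\propto\rho e^{r\bar h_v/T}$, and the bracket equals $T\log\langle\rho,e^{r\bar h_v/T}\rangle$.

We now use the notation of Sec. 3.1 with

$$w_v(a,Z)=w((v,a),Z),\qquad\nu=m^{\otimes2r},\qquad\tau=T/(2r).$$

Then $h_v=\frac12(\bar h_v-\langle m^{\otimes r},W\rangle)$ and $p_v=f_v$. Constants cancel in (7), so

$$\frac d{ds}\mathcal F(\mu_s)=2r\sum_v(\mu_S-\mu_V)(v)\,\varphi_v(\nu).\tag{8}$$

Comparing $f$ with the choice $f_v\equiv\rho$ shows that $\sum_v\mu_s(v)D(f_v\|\rho)\le2/T$. Together with Lemma 4, this gives

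$$\sum_v\mu_s(v)\,\vartheta_v(\nu)\le2/r.\tag{9}$$

*Symmetrization.* List $S$ in random order as $x_1,\dots,x_k$, and draw an independent uniform $k$-subset $S'$. Put $x_i'=x_i$ whenever $x_i\in S'$. Assign the other elements of $S'$ to the remaining indices at random.

Given the set of indices where $x_i=x_i'$, the distinct entries of $(x,x')$ are a uniform sample without replacement. So exchanging $x_i$ and $x_i'$ on any fixed set of indices preserves the joint law. Let $\zeta$ be independent uniform signs, and obtain $(y,y')$ by making the exchange where $\zeta_i=-1$. Then $\zeta$ is independent of $(y,y')$. As $\nu$ depends only on $S$,

$$\mathbb E\sum_v(\mu_S-\mu_V)(v)\,\varphi_v(\nu)=\frac1k\,\mathbb E\sum_i\zeta_i\big(\varphi_{y_i}(\nu)-\varphi_{y_i'}(\nu)\big).\tag{10}$$

*The Rademacher bound.* The distribution $\bar\mu=(\mu_V+\mu_S+\mu_{S'})/3$ is a function of $(y,y')$, and $\mu_s\le3\bar\mu$. With $\pi=(\bar\mu\otimes\rho)^{\otimes2r}$, we have

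$$D(\nu\|\pi)\le2r(\log3+2/T)\le4r(1+1/T).$$

By (9) and the independence of $S'$,

$$\mathbb E\sum_i\big(\vartheta_{y_i}(\nu)+\vartheta_{y_i'}(\nu)\big)\le\frac{2k}r\Big(\frac1s+\frac1{1-s}\Big)=\frac{2k}{r\,s(1-s)}.$$

Conditionally on $(y,y')$, apply Proposition 1 to the two sums in (10), with signs $\zeta$ and $-\zeta$. Jensen's inequality and (8) yield

$$\mathbb E\,\frac d{ds}\mathcal F(\mu_s)\le\frac{CR_k}{\sqrt{s(1-s)}}.$$

Integrating over $s\in(0,1)$ completes the proof. $\square$

To pass from $F^*$ to $F$, we condition on the states of some vertices. This is *correlation rounding* (Montanari, 2008; Raghavendra & Tan, 2012), which Jain et al. (2019) applied to free energies. Here we can afford to condition on a constant fraction of the vertices, because Proposition 2 lets us discard them afterwards.

**Proposition 3.** *Fix $S$ of size $k\ge4r$. Let $G\propto e^{kH_S/T}\rho^{\otimes S}$ and $K=D(G\|\rho^{\otimes S})/k$. Let $\omega_S^2$ be the average of $\|W_e\|_\infty^2$ over $e\subseteq S$. If $S_t$ is a uniform $(k-t)$-subset of $S$ and $t_0=\lfloor k/4\rfloor$, then*

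$$F(S)\le\frac1{t_0}\sum_{t=0}^{t_0-1}\mathbb EF^*(S_t)+4r\,\omega_S\sqrt{K/k}.$$

*This does not require $|W_e|\le1$.*

*Proof.* By (1), $F(S)=\langle G,H_S\rangle-TK$. Draw $\sigma\sim G$ and an independent random ordering $x_1,\dots,x_k$ of $S$. Let $d_t$ be the expected divergence from $\rho$ of the law of $\sigma_{x_{t+1}}$, given the ordering and $\sigma_{x_1},\dots,\sigma_{x_t}$.

The chain rule gives $\sum_{t=0}^{k-1}d_t=kK$. Convexity and symmetry show that $d_t$ is nondecreasing. Hence the average of $d_t$ over $t<t_0$ is at most $K$, and $d_t\le2K$ for $t\le k/2$.

Put $S_t=S\setminus\{x_1,\dots,x_t\}$, and use the conditional marginals of the remaining states as a candidate in $F^*(S_t)$. The expected entropy penalty is $Td_t$. The set $e=\{x_{t+1},\dots,x_{t+r}\}$ is uniform in $S_t$, and it is unconditionally uniform in $S$. By the chain rule, the expected divergence of the conditional law of $\sigma_e$ from the product of its marginals is

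$$I_t=\sum_{j=0}^{r-1}(d_{t+j}-d_t).$$

Pinsker's inequality and Cauchy–Schwarz now give

$$\mathbb EF^*(S_t)\ge\langle G,H_S\rangle-Td_t-\omega_S\sqrt{2I_t}.$$

Telescoping gives $\sum_{t<t_0}I_t\le\sum_{j<r}2Kj\le r^2K$. Average over $t<t_0$, and use concavity of the square root and $t_0\ge k/8$. $\square$

### 3.4 Vertex Sample Complexities

**Upper bounds.** In the next three theorems, the state space is arbitrary and $S$ is a uniform $k$-subset, with $r\le k\le n$.

**Theorem 2** (Mean-Field Error). *We have $F^*(V)\le\mathbb EF(S)\le F^*(V)+CR_k$. In particular,*

$$0\le F(V)-F^*(V)\le CR_n.$$

*Proof.* The lower bound follows from $F\ge F^*$ and Proposition 2. The upper bound is trivial for $k<4r$. Otherwise apply Proposition 3, in which $\omega_S\le1$ and $K\le2/T$. Each $S_t$ is a uniform subset of $V$ of size at least $3k/4$, so Proposition 2 gives $\mathbb EF^*(S_t)\le F^*(V)+CR_k$. The last claim is the case $k=n$. $\square$

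**Theorem 3** (Free Energy Error Concentration). *With probability at least $1-2e^{-u}$,*

$$|F(S)-F(V)|\le CR_k+r\sqrt{8u/k}.$$

*Proof.* Theorem 2 gives $|\mathbb EF(S)-F(V)|\le CR_k$. Reveal the vertices $x_1,\dots,x_k$ of $S$ one at a time. Draw $\tilde x_i$ uniformly from $V\setminus\{x_1,\dots,x_{i-1}\}$, and let $\tilde S$ be the image of $S$ under the transposition of $x_i$ and $\tilde x_i$. The $i$th increment of the Doob martingale of $F(S)$ is

$$\mathbb E\big[F(S)-F(\tilde S)\mid x_1,\dots,x_i\big].\tag{11}$$

The two sets differ by replacing at most one vertex, which affects a fraction $r/k$ of the interactions. So the increment is at most $2r/k$ in absolute value, and Azuma's inequality applies. $\square$

**Theorem 4** (Expected Free Energy Error).

$$\mathbb E|F(S)-F(V)|\le C\,r\sqrt{\frac{(1+1/T)(1+r/T)}k}.$$

*Proof.* Integrate the tail bound of Theorem 3. $\square$

**Lower bound.** Consider any randomized estimator that selects $k$ vertices, possibly adaptively, and observes all interactions among them.

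**Theorem 5** (Minimax Lower Bound). *For all $k\ge r\ge2$ and $T>0$, there are $n$ and a finite uniform state space such that every such estimator $\hat F$ satisfies, on some model,*

$$\mathbb E|\hat F-F(V)|\ge c\,\min\Big\{1,\Big(1+\frac rT\Big)\sqrt{\frac rk}\Big\}.$$

*Proof.* We give the vertices independent *types* from a distribution $Q$ on a finite set, and let the types determine the interactions. An estimator then learns at most $k$ independent draws from $Q$.

Let $\Phi(Q)$ be the maximum in (5) with types in place of vertices, where repeated types do interact. Then

$$F(V)\to\Phi(Q)\quad\text{in }L^1\text{ as }n\to\infty.\tag{12}$$

Indeed, by Theorem 2 and (6), we may replace $F(V)$ by $\mathcal F(\mu_V)$. Letting repeated vertices interact changes this by at most $r^2/n$. Averaging the marginals within each type then preserves the energy and does not increase the entropy penalty. The result is $\Phi$ at the empirical type distribution, and $\Phi$ is continuous.

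*The models.* Let $L=\lfloor r/(2400T)\rfloor$, and suppose first that $L\ge1$. Take $\Omega=\{\pm1\}^L$. Each vertex is *left* with probability $1/r$, *right* with probability $1/r$, and idle otherwise.

- A left vertex has a type $(j,s)$, with class $j\in\{1,\dots,L\}$ and $s\in\{\pm1\}^\Omega$.
- A right vertex has a type $y\in\{\pm1\}^{\{1,\dots,L\}\times\Omega}$.

A left vertex in state $a$ and a right vertex in state $b$ earn the payoff

$$B=b_j\,y(j,a)+s(a)/8.$$

Set $W_e=B/2$ if $e$ contains exactly one left and one right vertex, and $W_e=0$ otherwise. The first case has probability $\theta=(1-1/r)(1-2/r)^{r-2}\ge1/15$, with $0^0=1$.

Under $Q_0$, the variables $j$, $s$ and $y$ are uniform. For $\alpha\in\Omega^L$, let $Q_\alpha$ have density $1+\delta s(\alpha_j)$ with respect to $Q_0$ on left types, and density one elsewhere. Here

$$\delta=\min\big\{1,\;L\sqrt{r/(10k)}\big\}.$$

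For each of these distributions, with $\lambda=2T/(r\theta)$,

$$\Phi=\frac\theta2\max_f\big\{\mathbb EB-\lambda\,\mathbb ED(f_{j,s}\|\rho)-\lambda\,\mathbb ED(f_y\|\rho)\big\}.\tag{13}$$

The expectations are over an independent left and right vertex. Each penalty is pointwise at most $\gamma=\lambda L\log2\le1/112$.

*The free energies differ.* Take a maximizer $f$ for $Q_0$. Let $p_j$ be the law of the state of a left vertex in class $j$, let $\alpha_j$ be a mode of $p_j$, and put $u=\Pr(a\ne\alpha_j)$. Averaging over $j$,

$$\mathbb E\,b_jy(j,a)\le\mathbb E\Big|\sum_{a'}p_j(a')y(j,a')\Big|\le\mathbb E\|p_j\|\le\mathbb E\sqrt{p_j(\alpha_j)}\le1-\frac u2.$$

Also $\mathbb Es(a)=\mathbb E[s(a)-s(\alpha_j)]\le2u$. Thus $\mathbb EB\le1-u/4$.

The deterministic choice $a=\alpha_j$, $b_j=y(j,\alpha_j)$ has objective $1-2\gamma$. So the maximizer has $\mathbb EB\ge1-2\gamma$, and therefore

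$$u\le8\gamma,\qquad\mathbb E\,b_jy(j,a)\ge1-4\gamma.$$

Now keep $f$ and replace $Q_0$ by $Q_\alpha$. Since $\mathbb E_{Q_0}s(\alpha_j)=0$, the objective in braces in (13) increases by

$$\delta\,\mathbb E_{Q_0}\big[s(\alpha_j)\big(B-1-\lambda D(f_{j,s}\|\rho)\big)\big]\ge\delta\Big(-4\gamma+\frac{1-2u}8-\gamma\Big)\ge\frac\delta{16}.$$

The problem under $Q_0$ is invariant under permuting the left states separately in each class, together with the coordinates of $s$ and $y(j,\cdot)$. Hence every $\alpha$ is a vector of modes for some maximizer, and

$$\Phi(Q_\alpha)\ge\Phi(Q_0)+\Delta\quad\text{for all }\alpha,\qquad\Delta=\theta\delta/32.$$

*The samples are close.* Let $\bar Q$ be the average of $Q_\alpha^{\otimes k}$ over uniform $\alpha$. Two independent copies of $\alpha$ agree in $N\sim\mathrm{Bin}(L,2^{-L})$ classes. Therefore

$$\mathbb E_{Q_0^{\otimes k}}\Big(\frac{d\bar Q}{dQ_0^{\otimes k}}\Big)^2=\mathbb E\Big(1+\frac{\delta^2N}{rL}\Big)^k\le\mathbb Ee^{LN/10}\le\exp\big(L\,2^{-L}e^{L/10}\big)\le2.$$

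So the total variation distance between $\bar Q$ and $Q_0^{\otimes k}$ is at most $1/2$. It follows that

$$\mathbb E_{Q_0^{\otimes k}}|\hat F-\Phi(Q_0)|+\mathbb E_{\bar Q}\big(\Phi(Q_0)+\Delta-\hat F\big)_+\ge\Delta/2.$$

By (12), for $n$ large enough independently of the estimator, some model has expected error at least $\Delta/5$. As $L\ge c(1+r/T)$, this is the claim.

*The case $L=0$.* Here $r/T<2400$. Use a single state, left types $s\in\{\pm1\}$ and $B=s$. Compare $\mathbb Es=0$ with $\mathbb Es=\delta=\sqrt{r/(10k)}$. The gap in $\Phi$ is $\theta\delta/2$, and the second moment of the likelihood ratio is $(1+\delta^2/r)^k\le2$. The same argument concludes the proof. $\square$

For $T\le1$, Theorems 4 and 5 show that the worst-case error is of order $\min\{1,r^{3/2}T^{-1}k^{-1/2}\}$. For $\varepsilon$ below a universal constant, the number of vertices necessary and sufficient for expected error $\varepsilon$ is thus

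$$\Theta\Big(\frac{r^3}{T^2\varepsilon^2}\Big).$$

**Remark 2.** The construction works for every $1\le L\le r/(2400T)$. Letting $T\to0$, constant accuracy requires order $\log^2|\Omega|$ vertices. The linear dependence on $\log|\Omega|$ in Theorem 4.1 of the arXiv version of Barak et al. (2011) therefore cannot hold as stated. We do not use that theorem.

## 4 Examples

**Continuous states.** Consider synchronization over $\Omega=O(d)$, with Haar prior and interactions $W_{uv}=d^{-1}\operatorname{Tr}(Y_{uv}\sigma_u\sigma_v^\top)$ for orthogonal measurements $Y_{uv}$. Theorem 4 gives error $\mathcal O((1+1/T)/\sqrt k)$ for every $d$. The same bound holds for function-valued states and for discontinuous pair interactions.

**Ising models.** Let $J$ be a symmetric $n\times n$ matrix with zero diagonal, and let $Z(J)=\sum_{\sigma\in\{\pm1\}^n}e^{\sigma^\top J\sigma}$. Let $J_S$ be the restriction of $\frac nkJ$ to $S$. Jain et al. (2018) use order $\varepsilon^{-8}\log(1/\varepsilon)$ vertices to reach error $\mathcal O(\varepsilon n\|J\|_F)$, plus further terms, one involving $\max|J_{uv}|$. With two states, scalar contraction can replace Proposition 1 and gives the following.

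**Theorem 6** (Ising Vertex Complexity). *For every $J$ and $2\le k\le n$,*

$$\mathbb E\Big|\log Z(J)-\frac nk\log Z(J_S)\Big|\le\frac{Cn\|J\|_F}{\sqrt k}.$$

*The order in $k$ is optimal among all estimators.*

*Proof.* Take $T=1$, uniform $\rho$, $A=(n-1)J$ and $W_{uv}=A_{uv}\sigma_u\sigma_v$. Then $\omega^2:=\omega_V^2=\mathbb E\omega_S^2\le\|J\|_F^2$, and $F(V)=n^{-1}\log Z(J)-\log2$.

The definition of $F(S)$ scales $J$ by $\frac{n-1}{k-1}$ in place of $\frac nk$. So $F(S)$ differs from $k^{-1}\log Z(J_S)-\log2$ by at most $2\omega/k$ in expectation. The expected error in (6) is at most $\omega/k$.

The bracket in (7) equals $\log\cosh(2(Az)_v)$, where $z_u=\mu_s(u)\sum_aa f_u(a)$ satisfies $|z_u|\le3\bar\mu(u)$. Symmetrize as in (10). The contraction principle (Ledoux & Talagrand, 1991) states that applying $1$-Lipschitz maps to the coordinates does not increase the expected supremum of a Rademacher sum. Each of the two sums is therefore at most

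$$6\,\mathbb E\sum_u\bar\mu(u)\Big|\sum_i\zeta_iA_{y_iu}\Big|\le6\Big(\sum_i\mathbb E\sum_u\bar\mu(u)A_{y_iu}^2\Big)^{1/2}\le6\omega\sqrt k.$$

The last step holds because the law of $(y_i,u)$, with $u\sim\bar\mu$, is invariant under permutations of $V$. Thus Proposition 2 holds with error $C\omega/\sqrt k$.

Proposition 3 with $K\le\log2$ gives the same error in Theorem 2. The case $k<8$ is trivial, as $|F(S)|,|F^*(S)|\le\omega_S$. Finally, each increment (11) has $L^2$ norm at most $4\omega/k$, so $\operatorname{Var}F(S)\le16\omega^2/k$. This proves the upper bound.

For optimality, mark each vertex with probability either $\frac12$ or $\frac12+c/\sqrt k$. Put $J_{uv}=\kappa/n$ for distinct marked vertices, and zero otherwise. Then $\|J\|_F\le\kappa$, and $n^{-1}\log Z(J)$ is within $\log2+\kappa/n$ of $\kappa$ times the squared marked fraction. The two laws of $k$ marks are within total variation $1/2$. For large $\kappa$ and $n$, the two-point argument of Theorem 5 gives error at least $cn\kappa/\sqrt k$. $\square$

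## 5 Conclusion

At positive temperature, the number of vertices needed to estimate the free energy of a dense MRF is bounded independently of the state space. For $T\le1$ it is of order $r^3T^{-2}\varepsilon^{-2}$, and the free energy of the sampled model attains this rate. For fixed $r$, it is of order $(1+1/T)^2\varepsilon^{-2}$ at every temperature.

Two questions remain open here. When both $T$ and $r$ are large, our error bounds differ by a factor of order $\sqrt{\min\{T,r\}}$. Also, Theorem 5 concerns sampling only, so we do not claim that the mean-field bound of Theorem 2 is optimal.

## References

Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 2003.

Asadi, A. R., Abbe, E., and Verdú, S. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

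Augeri, F. A transportation approach to the mean-field approximation. *Probability Theory and Related Fields*, 2021.

Barak, B., Hardt, M., Holenstein, T., and Steurer, D. Subsampling mathematical relaxations and average-case complexity. *SODA*, 2011. arXiv:0911.5526.

Bei, X. and Wu, W. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

Bender, I. and Krauthgamer, R. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

Bernasconi, M., Castiglioni, M., Celli, A., Farina, G., and Malavolta, G. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203, 2026.

Borgs, C., Chayes, J. T., Lovász, L., Sós, V. T., and Vesztergombi, K. Convergent sequences of dense graphs II: Multiway cuts and statistical physics. *Annals of Mathematics*, 2012.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

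Goldreich, O., Goldwasser, S., and Ron, D. Property testing and its connection to learning and approximation. *Journal of the ACM*, 1998.

Hoeffding, W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

Jain, V., Koehler, F., and Mossel, E. The vertex sample complexity of free energy is polynomial. *COLT*, 2018. arXiv:1802.06129.

Jain, V., Koehler, F., and Risteski, A. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective. *STOC*, 2019.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

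Talagrand, M. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.
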